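# Unbiased Stochastic Gradients Can Steer Online KSD Thinning to the Wrong Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Online KSD thinning compresses a stream of samples by greedily deleting points according to the kernelized Stein discrepancy (KSD). It has been applied to stochastic gradient MCMC, but its convergence theory assumes exact gradients. We show that exactness cannot be relaxed to unbiasedness, even for independent draws from the target.

Take any distantly dissipative target on $\mathbb R^d$ with Lipschitz score, and any other law with a finite mean. We construct an unbiased minibatch gradient with bounded error under which, with high probability, the retained points eventually stay within any prescribed distance of the other law. Meanwhile the KSD reported by the algorithm tends to zero. In this result each point stores its gradient, the number of candidates per step is fixed, the dictionary grows polynomially but sufficiently slowly (for example like $\sqrt{t\log t}$), and the thinning budget is at least a large multiple of the published schedule.

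Redrawing one shared gradient error at every step also fails. For the inverse multiquadric kernel, a small Gaussian error of size $\sigma$ keeps the true KSD above $c\sigma$ a positive fraction of the time, for every budget and every unbounded sublinear minimum dictionary size.

## 1 Introduction

Every posterior sample that is kept must be stored and evaluated at prediction time, so compressing MCMC output during sampling is attractive. Hawkins, Koppel and Zhang (2022) introduced KSD Thinning (KSDT) for this purpose. It appends a sample to a dictionary and then deletes the least useful points, subject to a budget $\epsilon_t$ and a minimum size $f(t)$. For $\epsilon_t=\log t/f(t)^2$, their Theorem 1 bounds the expected squared KSD by $Ct\log t/f(t)^2$.

Part of their motivation is to use the gradients that stochastic gradient samplers already compute, and their neural network experiments thin stochastic gradient Langevin dynamics. Their theorem, however, concerns the exact score of the target. An extension to unbiased estimates looks plausible. The Stein kernel is built from features that are affine in the score, so unbiased noise preserves the mean-zero property on which the analysis rests.

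We show that this extension is false. Unbiased errors cancel over the whole stream, but KSDT looks at the errors when it decides which points to keep.

### 1.1 Related Work

KSDT builds on Stein Point MCMC (SPMCMC) of Chen et al. (2019). Offline counterparts include Stein thinning (Riabiz et al., 2022) and Stein kernel thinning (Li et al., 2024), which attains better-than-i.i.d. rates.

The closest work on noisy scores is by Gorham, Raj and Mackey (2020). They prove, under regularity conditions, that a Stein discrepancy with an independent minibatch for each given point detects both convergence and non-convergence. They also note that one fixed minibatch shared by all points would target the wrong posterior. Hodgkinson et al. (2020) use a subsampled discrepancy to reweight Markov chains. Our first result shows that detection of non-convergence can fail once KSDT selects the points after seeing their minibatches.

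Wenliang and Kanagawa (2020) and Bénard et al. (2023) describe finite-sample failures of the KSD with exact scores. The latter identify the preference of its diagonal term for small scores, which is also the starting point of our example. The failure proved here persists as the dictionary grows to infinity.

We borrow the idea of rare, large, unbiased errors from counterexamples for sign-based and clipped gradient descent (Karimireddy et al., 2019; Koloskova et al., 2023). Those methods suppress large gradients by definition. KSDT has no such rule, and the main work is to prove that it suppresses them anyway, for all time.

### 1.2 Contributions

| Result | Gradients | Selection sees the noise | Conclusion |
|---|---|---|---|
| Hawkins et al. (2022) | exact | no noise | $\mathbb E\,\mathrm{KSD}^2\le Ct\log t/f(t)^2$ |
| Gorham et al. (2020) | independent minibatches | no | non-convergence is detected |
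| Theorem 1 | stored minibatches | yes | reported KSD vanishes at a wrong law |
| Theorem 2 | shared, redrawn error | yes | true KSD recurrently exceeds $c\sigma$ |

- **C1.** With stored gradients and a sufficiently large budget, KSDT erases a rarely sampled term of the log density (Theorem 1). Choosing that term steers the output near any law with a finite mean (Corollary 1).
- **C2.** For a suitable Gaussian target and RBF bandwidth, this failure occurs with exactly the size and budget schedules of Hawkins et al. (Corollary 2).
- **C3.** With the inverse multiquadric kernel and a shared Gaussian error redrawn at each step, every sufficiently small fixed noise level destroys consistency at sublinear minimum sizes. This includes the zero budget (Theorem 2).

## 2 Online KSD Thinning with Stochastic Gradients

The target $P$ has a positive density $p$ on $\mathbb R^d$. Throughout, its score $s_P=\nabla\log p$ is Lipschitz and distantly dissipative:
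$$(s_P(x)-s_P(y))\cdot(x-y)\le -c|x-y|^2+C .$$
In particular, $p(x)\le Ce^{-c|x|^2}$.

### 2.1 Kernelized Stein Discrepancy

The base kernel $k(x,y)=\kappa(x-y)$ is either the inverse multiquadric (IMQ) kernel, $\kappa(r)=(1+|r|^2)^{-1/2}$, or the RBF kernel, $\kappa(r)=e^{-|r|^2/2h}$. Let $\mathcal H$ be the $d$-fold product of its reproducing kernel Hilbert space. For $x,s\in\mathbb R^d$, define
$$\Phi(x,s)=s\,k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal H .$$
Then
$$\langle v,\Phi(x,s)\rangle=s\cdot v(x)+\operatorname{div}v(x),\qquad \|\Phi(x,s)\|^2=|s|^2+\text{const}.$$
The true discrepancy of a law $\mu$ is $\mathrm{KSD}_P(\mu)=\|\int\Phi(x,s_P(x))\,d\mu(x)\|$. A dictionary $D$ of points $z=(x,\hat s)$ with estimated scores has **reported** discrepancy
$$\widehat{\mathrm{KSD}}(D)=\frac1{|D|}\Big\|\sum_{(x,\hat s)\in D}\Phi(x,\hat s)\Big\| .$$

### 2.2 Online Thinning: Outer and Inner Loop

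A **floor** is an integer sequence with $M_0=0$, $M_1=1$ and increments in $\{0,1\}$. It plays the role of $f(t)$. Step $t$ is a **growth step** if $M_t>M_{t-1}$, and a **swap step** otherwise.

Fix $m\ge1$ and budgets $\epsilon_t\in[0,\infty]$. Starting from the empty dictionary, step $t$ of KSDT is as follows.

1. Draw $m$ independent candidates from $P$. Append the one that gives the smallest reported KSD, and call the result $\tilde D_t$.
2. While more than $M_t$ points remain, find the deletion that gives the smallest reported KSD. Perform it if the new squared value is below $\widehat{\mathrm{KSD}}(\tilde D_t)^2+\epsilon_t$, and stop otherwise.

Ties are broken by any fixed rule. We write $D_t$ for the output and $\mu_t$ for the empirical law of its locations. For $m>1$, the first step is the SPMCMC rule. For $m=1$, the unthinned stream is an exact i.i.d. sample, so any inconsistency is caused by deletion.

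### 2.3 Gradient Models

With **stored gradients**, each candidate receives one score estimate and keeps it. This matches the cost analysis of Hawkins et al., which updates kernel row sums without recomputing old entries.

With **refreshed gradients**, all computations in step $t$ use the score $s_P+\sigma_t\zeta_t$, where the $\zeta_t$ are fresh standard Gaussian vectors. This is the Gaussian idealization of drawing a new shared minibatch in a Gaussian location model.

## 3 Non-Convergence

### 3.1 Preliminaries

**Definition 1.** A **rare term** is a nonzero, continuous, compactly supported function $\ell$ that is piecewise affine on finitely many simplices. Let $b=\nabla\ell$, with $b=0$ on the boundaries of the simplices. Let $Q$ have density $q\propto pe^{-\ell}$ and score $s_Q=s_P-b$. The **rare-term estimate** with parameter $L$ is
$$\hat s(x)=s_Q(x)+LB\,b(x),\qquad B\sim\mathrm{Bernoulli}(1/L),\tag{1}$$
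with an independent $B$ for every candidate.

This estimate is unbiased for $s_P$, and its error is bounded. It is an ordinary minibatch gradient. To see this, write $\log p$, up to a constant, as a sum of $n$ terms equal to $(\log q)/n$, and add $\ell$ to the last one. A uniformly drawn minibatch of $n/L$ terms, rescaled by $L$, gives exactly (1). Thus $Q$ is the posterior with the contribution $\ell$ of one data term removed.

### 3.2 Results

Let $\mathcal W_1$ denote the Wasserstein distance.

**Theorem 1 (Stored Gradients).** *Fix $P$, either kernel, $m\ge1$, a rare term $\ell$ and $\eta>0$. There is an integer $\Delta$ with the following property. Take any floor such that, eventually, $M_t\ge t^a$ for some $a>0$ and consecutive growth steps are at least $\Delta$ apart. Run KSDT with stored estimates (1) and budgets $\epsilon_t\ge L^3\log t/M_t^2$. Then, with probability tending to one as $L\to\infty$,*
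$$\widehat{\mathrm{KSD}}(D_t)^2\le\frac L{M_t}\quad\text{and}\quad \mathcal W_1(\mu_t,Q)\le\eta\qquad\text{for all sufficiently large }t .$$
*If $\eta<\mathcal W_1(P,Q)$, then on the same event $\liminf_t\mathrm{KSD}_P(\mu_t)>0$.*

The floor condition holds, for every $\eta$, whenever $M_t=\lceil\sqrt{t^{1+\alpha}\log t}\rceil$ for large $t$ with $0\le\alpha<1$. It also holds for linear floors of small slope. The parameter $L$ is fixed during a run, so the noise does not grow with time. For large $t$ the reported error is below the bound of Hawkins et al., and so it gives no warning.

**Corollary 1 (Arbitrary Output).** *For every law $\nu$ with a finite mean and every $\eta>0$, there is a rare term for which the event in Theorem 1 implies $\limsup_t\mathcal W_1(\mu_t,\nu)\le2\eta$.*

The factor $L^3$ in the budget can be removed by a change of units.

**Corollary 2 (Published Schedule).** *Fix $d$ and $m$. Let $f(t)=\sqrt{t\log t}$, and for $t\ge2$ let $M_t=\lceil f(t)\rceil$ and $\epsilon_t=\log t/f(t)^2$. There are a Gaussian target, an RBF bandwidth and a stored unbiased minibatch gradient with bounded error such that, with probability at least $0.99$,*
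$$\widehat{\mathrm{KSD}}(D_t)\to0\qquad\text{and}\qquad\liminf_t\mathrm{KSD}_P(\mu_t)>0 .$$

The proof in Hawkins et al. lets $m$ grow with the horizon, whereas their experiments fix it. A fixed $m$ is not the cause of the failure. Let $u_t$ be the sum of the features in $D_t$. With exact scores and infinite budget, swap steps never increase $\|u_t\|^2$, and each growth step increases its mean by $O(1)$. Hence $\mathbb E\,\mathrm{KSD}_P(\mu_t)^2=O(1/M_t)$.

To see what must be proved, note that adding a feature $\phi$ changes $\|u_t\|^2$ by $2\langle u_t,\phi\rangle+\|\phi\|^2$. For a point that carries the rare term, the second summand has order $L^2$, so at first such points are deleted. But the available bound on $\|u_t\|$ grows like $\sqrt{M_t}$, so the first summand could later dominate. Retaining a fraction $1/L$ of such points could be enough to restore $P$. We show that admitting one pushes the dictionary through states in which ordinary swaps reduce $\|u_t\|^2$ quickly. Growth steps raise $\|u_t\|^2$ too little for this to happen often.

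Our second result needs no specially constructed noise.

**Theorem 2 (Refreshed Gradients).** *Fix $P$, the IMQ kernel and $m\ge1$. There are $c,\sigma_*>0$ with the following property. Suppose that $M_t=o(t)$, $0<\sigma_t\le\sigma_*$ and $\sigma_tM_t\to\infty$. Then for any budgets $\epsilon_t\ge0$, almost surely,*
$$\liminf_{n\to\infty}\frac1n\,\#\{2\le t\le n:\ \mathrm{KSD}_P(\mu_{t-1})\ge c\sigma_t\}\ge c .$$

A constant noise level therefore rules out convergence. By Fatou's lemma, $\mathbb E\,\mathrm{KSD}_P(\mu_{t-1})^2\ge c'\sigma_t^2$ for infinitely many $t$. So, under these assumptions, the rate $t\log t/M_t^2$ fails whenever $\sigma_t^2M_t^2/(t\log t)\to\infty$.

The proofs are in Appendices A and B.

## 4 Conclusion

The guarantee for KSDT does not extend from exact to unbiased gradients. With stored gradients, the algorithm can report convergence while representing an essentially arbitrary law. With a shared refreshed error, its accuracy is limited by the noise level.

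These results do not contradict the exact-score theorem of Hawkins et al., and they do not show that the experiments in that paper are affected. Theorem 1 does not cover zero budget, the floor $t/2$, or growing candidate sets. We also leave open the variant that redraws an independent minibatch for every retained point at every step.

## A Proofs for Stored Gradients

Constants $C,c>0$ depend only on $d,k,P,\ell,m$. We always take $L$ sufficiently large, and this threshold may depend on all other fixed quantities. Fix $\Lambda\ge1$ with $\Lambda^{-1}\le q/p\le\Lambda$.

A candidate is **flagged** if $B=1$. It is a **spike** if it is flagged and $b(x)\ne0$, and it is **ordinary** if it is not a spike. Spikes lie in the compact support of $\ell$. They satisfy $c\le|b(x)|\le C$, because $b$ takes finitely many values.

| Symbol | Definition |
|---|---|
| $\phi(z)$, $\phi_Q(x)$ | $\Phi(x,\hat s)$ and $\Phi(x,s_Q(x))$ |
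| $u_t$, $E_t$ | $\sum_{z\in D_t}\phi(z)$ and $\Vert u_t\Vert^2$ |
| $N_t$ | number of spikes in $D_t$ |
| $G(v)$ | the seminorm $\int\lvert\langle v,\phi_Q(x)\rangle\rvert\,dQ(x)$ |
| $\omega(z)$ | $1+\lvert x\rvert^2$ |
| $\mathcal F_t$ | history up to step $t$ |

An ordinary point has feature $\phi_Q(x)$, and a spike has feature $\phi_Q(x)+Lb(x)k(x,\cdot)$.

### A.1 Feature Estimates

**Lemma 1.** *There is a constant $\theta>0$ such that the following hold.*

*(a) $\int\phi_Q\,dQ=0$, and $\mathbb E\,\phi(y)=0$ for a candidate $y$.*

*(b) If $j$ of the two points $z,z'$ are spikes, then $|\langle\phi(z),\phi(z')\rangle|\le C\omega(z)L^j$. Spikes satisfy $cL\le\|\phi(z)\|\le CL$.*

*(c) $G(\phi(z))\le C$ for ordinary points, and $G(\phi(z))\ge4\theta L$ for spikes.*

**Proof.** Part (a) follows from integration by parts for $q$ and $p$, together with unbiasedness.

For (b), the functions $(1+|r|)\kappa(r)$, $(1+|r|)\nabla\kappa(r)$ and $\nabla^2\kappa(r)$ are bounded. Also $|s_Q(x')|\le C(1+|x|+|x-x'|)$. Expanding the inner product gives
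$$|\langle\phi_Q(x),\phi_Q(x')\rangle|\le C(1+|x|^2).$$
The same bounds give $|\langle e\,k(x',\cdot),\phi_Q(x)\rangle|\le C$ for all $x$, all unit vectors $e$ and all $x'\in\operatorname{supp}\ell$. Together with $|k|\le1$, this proves the first claim. The second follows from the formula for $\|\Phi\|^2$.

For ordinary points, (c) follows by integrating the last display against $Q(dx)$. For spikes, observe that
$$G(e\,k(x',\cdot))=\int\big|e\cdot\nabla_x\big(q(x)k(x',x)\big)\big|\,dx .$$
This is continuous in $(x',e)$. It is positive, since a positive integrable function cannot be constant in a direction. It is therefore bounded below for $x'\in\operatorname{supp}\ell$ and $|e|=1$. Hence $G(\phi(z))\ge cL-C$. ∎

**Lemma 2 (Moments).** *Let $D$ contain $M$ points, of which $N$ are spikes, and let $u$ be the sum of their features. Suppose that all locations satisfy $|x|\le R$, where $R$ exceeds a constant. Then*
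$$\sum_D|x|^2\le C\big(M+LN+R^{d/2+1}\|u\|\big),\qquad \sum_D\|\phi(z)\|^2-\|u\|^2\le C\big(M+L^2N+R^{d+2}\big).$$

**Proof.** Both kernels have spectral density $\hat\kappa(\xi)\ge ce^{-C|\xi|^2}$. For the IMQ kernel this follows from
$$\kappa(r)=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s(1+|r|^2)}\,ds .$$
Let $v(x)=-xe^{-|x|^2/R^2}$. The Fourier formula for the norm gives
$$\|v\|^2\le CR^{2d+4}\int|\xi|^2e^{-R^2|\xi|^2/2+C|\xi|^2}d\xi\le CR^{d+2}.$$
By dissipativity, $\langle v,\phi_Q(x)\rangle\ge c|x|^2-C$ for $|x|\le R$. A spike changes this value by at most $CL$. Summing over $D$ and applying Cauchy–Schwarz proves the first bound.

For the second, use $\sum_D\|\phi\|^2\le C(M+\sum_D|x|^2+L^2N)$ and $CR^{d/2+1}\|u\|\le\|u\|^2+C^2R^{d+2}$. ∎

**Lemma 3 (Identification).** *If probability measures $\nu_n$ have bounded second moments and $\|\int\phi_Q\,d\nu_n\|\to0$, then $\mathcal W_1(\nu_n,Q)\to0$. The same holds with $P$ in place of $Q$.*

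**Proof.** Every subsequence has a further subsequence along which $\nu_n\to\nu$ in $\mathcal W_1$ and $b\nu_n$ converges weakly to a vector measure $\beta$. We have $|\beta|\le C\nu$. Also $\beta=b\nu$ outside the closed Lebesgue-null set $Z$ of simplex boundaries.

Evaluating $\int\phi_Q\,d\nu_n$ pointwise and passing to the limit gives $\kappa*(s_P\nu-\beta-\nabla\nu)=0$. Since $\hat\kappa>0$, we obtain $\nabla\nu=s_P\nu-\beta$ as distributions.

A finite measure whose gradient is a finite measure has a density, which we call $\rho$. Thus $\nu(Z)=0$ and $\nabla\rho=s_Q\rho$. Since $q$ is positive and locally Lipschitz, $\nabla(\rho/q)=0$, and so $\nu=Q$. For $P$, take $b=0$. ∎

### A.2 Single Steps and Blocks

We first remove the budget. Choose $C_1$ so that $R_t^2=C_1\log(Lt)$ satisfies $P(|x|>R_t)\le(Lt)^{-2}$. Let $\mathcal R$ be the event that, for every $t$, all candidates at step $t$ have $|x|\le R_t$. Its probability is $1-O(L^{-2})$.

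For a dictionary with $n\ge2$ points and feature sum $u$,
$$\frac1n\sum_z\|u-\phi(z)\|^2=\Big(1-\frac2n\Big)\|u\|^2+\frac1n\sum_z\|\phi(z)\|^2 .$$
Since $(1-2/n)/(n-1)^2\le n^{-2}$, the best deletion raises the squared reported KSD by at most $\max_z\|\phi(z)\|^2/(n-1)^2$. On $\mathcal R$, this maximum is at most $C(L^2+R_t^2)<L^3\log t$ for all $t\ge2$.

Therefore, on $\mathcal R$, the algorithm coincides with its infinite-budget version. We analyze that version from now on. It has $|D_t|=M_t$, and each swap step deletes exactly one point. Swap steps satisfy $E_t\le E_{t-1}$, since deleting the new point is an option.

Call step $t$ **warm** if $G(u_{t-1})>\theta L/2$, and **hot** if $G(u_{t-1})>\theta L$. The next lemma shows that spikes can accumulate only if there are many hot steps.

**Lemma 4 (Counting Spikes).** *Let $\psi(v)=\min\{1,(G(v)/(\theta L)-1)_+\}$ and $J_t=N_t-\psi(u_t)$. Then*
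$$J_t-J_{t-1}\le\mathbf 1\{t\text{ is hot}\}\Big(\frac CL+2\cdot\mathbf 1\{\text{step }t\text{ has a flagged candidate}\}\Big).$$

**Proof.** Suppose that $t$ is not hot, so that $J_{t-1}=N_{t-1}$. The claim is clear if $N_t\le N_{t-1}$. Otherwise a spike entered and no spike left. Lemma 1(c) gives $G(u_t)\ge4\theta L-\theta L-C\ge2\theta L$. Hence $\psi(u_t)=1$ and $J_t=J_{t-1}$.

Now suppose that $t$ is hot. The increment is always at most $2$, so assume that no candidate is flagged. If a spike is deleted, then $N$ falls by one and $-\psi$ rises by at most one. If no spike is deleted, then $N$ is unchanged and $G$ changes by at most $C$. ∎

The next two lemmas concern a single step or a group of steps. Let $u$ be the feature sum at its start, and let $\Omega$ be the sum of $\omega$ over all its candidates. Put
$$g(x)=\langle u,\phi_Q(x)\rangle,\qquad \chi(z)=2\langle u,\phi(z)\rangle+\|\phi(z)\|^2,\qquad c_*=\frac{\theta}{8\Lambda}.$$
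Thus $\|u+\phi(z)\|^2=\|u\|^2+\chi(z)$ and $\int g\,dQ=0$. The variable $\Omega$ is independent of the flags and has a finite exponential moment.

**Lemma 5 (Warm Swaps).** *For a swap step $t$ there is a random variable $X\le0$ with*
$$\mathbb E[X\mid\mathcal F_{t-1}]\le-c_*L\,\mathbf 1\{t\text{ is warm}\}.$$
*It satisfies $E_t-E_{t-1}\le X$ whenever*
$$\gamma:=\frac2{M_{t-1}}\Big(\sum_{z\in D_{t-1}}\|\phi(z)\|^2-E_{t-1}\Big)\le c_*L .$$

**Proof.** Let $w$ be the selected candidate. For $z\in D_{t-1}$,
$$\|u+\phi(w)-\phi(z)\|^2-\|u\|^2\le\chi(w)+\|\phi(w)\|^2+2\|\phi(z)\|^2-2\langle u,\phi(z)\rangle .$$
Averaging over $z$ gives $E_t-E_{t-1}\le\chi(w)+\|\phi(w)\|^2+\gamma$. The point $w$ minimizes $\chi$ among the candidates. If none is flagged, the bound is therefore at most $2g(x_1)+C_2\Omega+\gamma$, where $x_1$ is the location of the first candidate.

Set $X=-(-2g(x_1)-C_2\Omega-c_*L)_+$ if $t$ is warm and no candidate is flagged, and set $X=0$ otherwise. Since $E_t\le E_{t-1}$, the pathwise claim follows. At a warm step,
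$$2\int g_-\,dP\ge\frac2\Lambda\int g_-\,dQ=\frac{G(u)}\Lambda\ge4c_*L .$$
With probability at least $1/2$ no candidate is flagged. Hence $\mathbb E[X\mid\mathcal F_{t-1}]\le-\frac12(3c_*L-C)\le-c_*L$. ∎

A growth step may force a poor point into the dictionary. We group it with enough swap steps to undo the cost. Let $r=\lceil2\Lambda^2\rceil+1$ and $K=2r+2$. A **block** is a growth step followed by $K-1$ swap steps. For a block, let $I$ indicate that a spike is among its candidates or is deleted during it. Let $I'$ indicate that at least two of its candidates are flagged.

**Lemma 6 (Cost of Growth).** *For a block consisting of steps $t+1,\dots,t+K$, there is a random variable $X$ with*
$$E_{t+K}-E_t\le X+C\Omega(1+LI+L^2I'),\qquad \mathbb E[X\mid\mathcal F_t]\le-c\,\mathbb E[\,|X|\mid\mathcal F_t].$$

**Proof.** Number the steps of the block $1,\dots,K$. At step $j$, let $w_j$ be the selected candidate, and let $y_j$ be the first candidate, with location $x_j$. Let $y',y''$ be the first two candidates drawn in the block. Let $\mathcal G$ be the event that steps $3,\dots,K$ have no flagged candidate. Define
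$$X=\begin{cases}2\min_{3\le j\le K}g(x_j)&\text{on }\mathcal G,\\ 2\min\{\langle u,\phi(y')\rangle,\langle u,\phi(y'')\rangle\}&\text{off }\mathcal G,\end{cases}$$
and write $\mathsf e=\Omega(1+LI+L^2I')$.

*The bound off $\mathcal G$.* At step 2, either $w_1$ or $w_2$ may be deleted, so
$$E_{t+2}\le E_t+\min\{\chi(w_1),\chi(w_2)\}\le E_t+\min\{\chi(y'),\chi(y'')\}.\tag{2}$$
If $y'$ or $y''$ is a spike, then $I'=1$ off $\mathcal G$. So both features have squared norm at most $C\mathsf e$. The bound follows because $E_{t+K}\le E_{t+2}$.

*The bound on $\mathcal G$.* We track a point $v_j\in D_{t+j}\cap\{w_1,\dots,w_j\}$. Let $v_2$ be a survivor among $w_1,w_2$, chosen ordinary if possible. Let $v_{j+1}=v_j$ if $w_{j+1}$ is deleted immediately, and let $v_{j+1}=w_{j+1}$ otherwise. Put
$$h_j=u_{t+j}-u-\phi(v_j).$$
This is a signed sum of at most $2K$ features of points added or deleted in the block. By Lemma 1(b), every ordinary candidate $y$ of the block satisfies
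$$|\langle h_j,\phi(y)\rangle|+|\langle u_{t+j}-u,\phi(y)\rangle|\le C\mathsf e.\tag{3}$$

We also have $|\langle h_j,\phi(v_j)\rangle|\le C\mathsf e$. For ordinary $v_j$ this is (3). If $v_j$ is a spike, then $w_3,\dots,w_j$ were all deleted immediately, so $v_j=v_2$ and $h_j=h_2$. In that case either one of $w_1,w_2$ was deleted at step 2, and $h_2=0$, or both are spikes, and $I'=1$.

We claim that $E_{t+j}\le E_t+\chi(v_j)+C\mathsf e$ for $2\le j\le K$, where $C$ may increase at each of these finitely many steps. For $j=2$ this is (2). Suppose that it holds for $j$. The identity
$$E_{t+j}=\|u+h_j\|^2+\chi(v_j)+2\langle h_j,\phi(v_j)\rangle$$
gives $\|u+h_j\|^2\le E_t+C\mathsf e$. Deleting $v_j$ is an option at the next step, so (3) yields
$$E_{t+j+1}\le\|u+h_j+\phi(w_{j+1})\|^2\le E_t+\chi(w_{j+1})+C\mathsf e.\tag{4}$$
This proves the claim if $v_{j+1}=w_{j+1}$. Otherwise the dictionary is unchanged, and the claim persists.

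For $j\ge3$, the selection rule and (3) give $\chi(w_j)\le\chi(y_j)+C\mathsf e\le2g(x_j)+C\mathsf e$. Combine this with (4) and $E_{t+K}\le E_{t+j}$, and minimize over $j$.

*The drift.* For a real number $y$, let $\pi=P(g>y)$. Then
$$Q(g>y)\ge\max\{\pi/\Lambda,\ 1-\Lambda(1-\pi)\}\ge\pi^r .$$
To check the second inequality, suppose first that $\Lambda(1-\pi)\le\frac12$. Then $\pi^r\le e^{-2\Lambda(1-\pi)}\le1-\Lambda(1-\pi)$. Otherwise $\pi^{r-1}\le e^{-\Lambda}\le1/\Lambda$.

Thus the minimum of $g$ over $r$ independent draws from $P$ is stochastically smaller than $g(Y)$ with $Y\sim Q$. For independent copies $Z,Z'$ of any centered variable, Jensen's inequality gives
$$\mathbb E\min\{Z,Z'\}=-\tfrac12\mathbb E|Z-Z'|\le-\tfrac12\mathbb E|Z|.\tag{5}$$
Given $\mathcal F_t$ and $\mathcal G$, the $2r$ locations $x_3,\dots,x_K$ are independent draws from $P$. The conditional mean of $X$ is therefore at most $-G(u)$, while that of $|X|$ is at most $2K\Lambda G(u)$.

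The candidates $y',y''$ are independent of $\mathcal G$, and $Z=\langle u,\phi(y')\rangle$ is centered. By (5), the conditional mean of $X$ off $\mathcal G$ is at most $-\mathbb E|Z|$, while that of $|X|$ is at most $4\mathbb E|Z|$. Combining the two cases completes the proof. ∎

In both Lemma 5 and Lemma 6, the definition of $X$ gives
$$|X|\le C\|u\|\,(L+\sqrt\Omega).\tag{6}$$

### A.3 Proof of Theorem 1

We choose parameters in the following order.

- Fix a small $\delta\in(0,1/4)$, depending on $\eta$.
- Let $\delta'$ be a sufficiently small constant multiple of $\delta$.
- Choose $\Omega_0\ge1$ so that $\mathbb E[\Omega\mathbf 1\{\Omega>\Omega_0\}]\le\delta'/4$ for a block.
- Let the integer $T$ exceed a sufficiently large constant multiple of $\Omega_0$, and set $\Delta=K+T$.

Now fix the floor. Choose $t_0$ so that $t_0+1$ is a growth step and the growth steps after $t_0$ are at least $\Delta$ apart. Partition the later steps into **moves**, which are the blocks and the remaining single swap steps. A **checkpoint** is $t_0$ or the end of a move.

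Let $M_*=\lceil L^{3/2}\rceil$, and let $t_1$ be the end of the block in which the size reaches $M_*$. For $t\ge t_1$ we have $t\le M_t^{1/a}$ and $R_t^{d+2}\le M_t$. Below, "with high probability" refers to $L\to\infty$.

**Early phase.** We show that, with high probability,
$$N_{t_1}=0\quad\text{and}\quad E_{t_1}\le L^{7/4}.\tag{7}$$

With high probability no candidate up to time $t_0$ is flagged. Condition on this event, so that $\mathbb EE_{t_0}\le Ct_0^2$. Let $\tau_0$ be the first checkpoint with $N>0$ or $E>L^{7/4}$, capped at $t_1$.

In a block that starts without spikes, $I=1$ requires a flagged candidate. Hence $\mathbb E[\Omega(1+LI+L^2I')]\le C$ for such a block. Single steps do not increase $E$, so Lemma 6 gives $\mathbb EE_{\tau_0}\le C(t_0^2+M_*)$. By Markov's inequality, $E_{\tau_0}\le L^{7/4}$ with high probability.

With probability $1-O(M_*/L^2)$, the event $\mathcal R$ holds and no block up to $t_1$ has $I'=1$. In that case, if $N_{\tau_0}>0$, the last move added one spike, and all its other additions and deletions were ordinary. This would give
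$$\|u_{\tau_0}\|\ge cL-L^{7/8}-CR_{t_1}>L^{7/8},$$
since $R_{t_1}^2=O(\log L)$. So with high probability neither stopping condition occurs, which proves (7).

**Concentration.** Let $\tau$ be the first checkpoint $t\ge t_1$ at which
$$N_t\le\delta M_t/L\quad\text{and}\quad E_t\le\delta LM_t\tag{8}$$
fails. For a block after $t_1$, its **lead-in** consists of the preceding $T$ single steps. Its **window** is the lead-in together with the block. The windows are disjoint.

For a checkpoint $t\ge t_1$, write $M=M_t$. All sums and counts below run over $(t_1,t]$. Let $A$ be the number of warm single steps, and let $H$ be the number of all hot steps. We claim that, with high probability, the following hold at every checkpoint $t_1\le t\le\tau$.

1. At most $M/\sqrt L$ windows contain a flagged candidate.
2. $\sum_{\text{blocks}}\Omega\,(1+L\mathbf 1\{\Omega>\Omega_0\}+L^2I')\le\delta'LM$.
3. At most $(2mH+\delta'M)/L$ hot steps have a flagged candidate.
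4. $\sum_{\text{moves}}X\le-\frac12c_*LA+\delta'LM$.

There are at most $M$ blocks. Partial sums $S_n$ of nonnegative i.i.d. variables satisfy the maximal inequality $\Pr(\sup_nS_n/n\ge\lambda)\le\mathbb ES_1/\lambda$. A window contains a flag with probability at most $m\Delta/L$, which proves claim 1.

Since $\mathbb E[\Omega(1+L^2I')]\le C$, the same inequality bounds the corresponding part of claim 2 by $\delta'LM/2$. The strong law of large numbers bounds the remaining part, because $M\ge M_*\to\infty$ and the law of $\Omega$ does not depend on $L$.

For claim 3, let $H'$ count the hot steps with a flagged candidate. Whether a step is hot is known before it begins. Hence $\exp(H'-2mH/L)$ is a supermartingale. It ever exceeds $\exp(\delta'M_*/L)$ with probability at most $e^{-\delta'\sqrt L}$.

For claim 4 we use the inequality of Dubins and Savage (1965). If $S_n$ is a square-integrable martingale started at zero, with conditional increment variances $v_i$, then for $x,y>0$,
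$$\Pr\Big(\exists n:\ S_n\ge x+y\sum_{i\le n}v_i\Big)\le\frac1{1+xy}.$$
Fix a power of two $M'\ge M_*$. Consider the moves after $t_1$ that start at a checkpoint before $\tau$ and end with size at most $M'$. There are at most $(M')^{1/a}$ of them.

For such a move, let $\rho$ be minus the conditional mean of $X$. By Lemmas 5 and 6, the conditional mean of $|X|$ is at most $C\rho$. By (6) and (8), on the event $\Omega\le\sqrt{M'}$ we have
$$|X|\le\Gamma:=C\sqrt{LM'}\,\big(L+(M')^{1/4}\big).$$
The exponential moment of $\Omega$ then bounds the conditional variance of $X$ by $C_3\Gamma\rho+e^{-c\sqrt{M'}}$. The exponential terms sum to at most $1$.

Apply the inequality to $\sum(X+\rho)$ with $x=\delta'LM'/4$ and $y=1/(2C_3\Gamma)$. It shows that all partial sums satisfy
$$\sum X\le-\tfrac12\sum\rho+\tfrac12\delta'LM',$$
except with probability at most $C\Gamma/(\delta'LM')\le C(M')^{-1/6}/\delta'$. Here we used $L\le(M')^{2/3}$. These probabilities sum to $o(1)$ over the powers of two $M'\ge M_*$. Finally, take $M\le M'<2M$, and note that $\sum\rho\ge c_*LA$ by Lemma 5. This proves claim 4.

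**The stopping time is infinite.** Work on the event that $\mathcal R$, (7) and claims 1–4 hold. By (7), $\tau>t_1$. Fix a checkpoint $t$ with $t_1<t\le\tau$. We show that (8) holds at $t$.

Call a block **disturbed** if it has $I=1$ or contains a hot step. Let $U$ be the number of disturbed blocks, and let $V=\sum_s(J_s-J_{s-1})_+$. We derive three inequalities linking $A$, $U$ and $V$.

At checkpoints in $[t_1,\tau)$, Lemma 2 and (8) give $\gamma\le C(1+\delta L)\le c_*L$, provided that $\delta$ is small. So the pathwise bounds in Lemmas 5 and 6 apply to every move. Sum them, and use $\Omega I\le\Omega_0I+\Omega\mathbf 1\{\Omega>\Omega_0\}$. With (7) and claims 2 and 4, this gives
$$E_t/L+\tfrac12c_*A\le C(\delta'M+\Omega_0U).\tag{9}$$

Every hot step is a warm single step or lies in a disturbed block. Hence $H\le A+KU$. Lemma 4 and claim 3 give
$$V\le\frac CL(A+U+\delta'M).\tag{10}$$

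The third inequality is
$$U\le M/\sqrt L+A/T+V+1.\tag{11}$$
To prove it, discard the windows that contain a flag and those whose lead-in is entirely warm. These account for the first two terms.

Any remaining disturbed block has a step $s$ in its lead-in that is not warm. Suppose that no spike is deleted from step $s$ to the end of the block. Then $I=0$, and $G$ stays below $\theta L/2+C\Delta\le\theta L$ throughout. This contradicts the block being disturbed. So a spike is deleted at some step $s'\ge s$ of the window, and
$$J_{s'}\le N_{s'}\le N_{s-1}-1=J_{s-1}-1 .$$
Each such window therefore contributes at least $1$ to the total downward variation of $J$. That variation equals $V+J_{t_1}-J_t\le V+1$, because $J_{t_1}\le0$ and $J_t\ge-1$. This proves (11).

For large $L$, substituting (10) into (11) gives $U\le6M/\sqrt L+4A/T$. Substitute this into (9). By the choice of $T$, the resulting multiple of $A$ on the right is at most $c_*A/4$. Therefore
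$$E_t/L+A+U\le C\delta'M .$$
Now (10) gives $N_t\le1+V\le C\delta'M/L$, since $\delta'M/L\ge1$ for large $L$. These constants do not depend on $\delta'$. Choosing $\delta'\le\delta/C$ yields (8) at $t$. Hence $\tau=\infty$.

**Conclusion.** Every $t\ge t_1$ is within $K$ steps of a checkpoint, and each step changes $u$ by $O(L+R_t)=o(\sqrt{M_t})$. So for all large $t$,
$$E_t\le LM_t\quad\text{and}\quad N_t\le2\delta M_t/L .$$
The first inequality is the stated bound on the reported KSD. Together they imply
$$\Big\|\int\phi_Q\,d\mu_t\Big\|\le\frac{\|u_t\|+CLN_t}{M_t}\le C\delta+o(1).$$
Lemma 2 also gives $\limsup_t\int|x|^2d\mu_t\le C$, with $C$ independent of $\delta$ and $L$. By Lemma 3, a sufficiently small $\delta$ ensures that $\mathcal W_1(\mu_t,Q)\le\eta$ for all large $t$.

If $\mathrm{KSD}_P(\mu_t)$ tended to zero along a subsequence, Lemma 3 would give $\mathcal W_1(\mu_t,P)\to0$ along it. This is impossible when $\eta<\mathcal W_1(P,Q)$. ∎

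### A.4 Proofs of the Corollaries

**Proof of Corollary 1.** It suffices to find $\ell$ with $\mathcal W_1(Q,\nu)\le\eta$. Approximate $\nu$ in $\mathcal W_1$ by a law with a continuous, compactly supported density $\rho$. The function $\ell_0=-\log(1+\lambda\rho/p)$ is continuous and compactly supported. The density proportional to $pe^{-\ell_0}$ is $(p+\lambda\rho)/(1+\lambda)$, which tends to $\rho$ in $\mathcal W_1$ as $\lambda\to\infty$.

Fix a large $\lambda$, and interpolate $\ell_0$ on increasingly fine triangulations. The interpolants converge uniformly, so the corresponding laws converge in $\mathcal W_1$. ∎

**Proof of Corollary 2.** Apply Theorem 1 with $P=N(0,I)$, bandwidth $h=1$, any rare term, $\eta<\mathcal W_1(P,Q)$ and a large integer $L$. Multiply all locations by $\lambda=L^{3/2}$, divide all scores by $\lambda$, and use bandwidth $h=\lambda^2$. The target becomes $N(0,\lambda^2I)$, and every squared KSD is divided by $L^3$.

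The rescaled run with budget $\log t/f(t)^2$ is therefore the original run with budget $L^3\log t/f(t)^2$. This is at least $L^3\log t/M_t^2$, so Theorem 1 applies. ∎

## B Proof for Refreshed Gradients

We use Theorem 8 of Gorham and Mackey (2017). It states that, for the IMQ kernel and a distantly dissipative target with Lipschitz score, $\mathrm{KSD}_P(\nu_n)\to0$ implies that $\nu_n$ converges weakly to $P$.

**Proof of Theorem 2.** We find a ball that the best deletion avoids whenever the noise dominates the true error. Put $r_\mu=\kappa*\mu$ and
$$F=r_Ps_P+\nabla r_P=\nabla(p\,r_P)/p .$$
The function $p\,r_P$ is positive and vanishes at infinity. So for every unit vector $e$, the function $e\cdot F$ is positive somewhere. By compactness of the sphere, there are $\beta>0$ and finitely many open balls $A_1,\dots,A_J$ such that every $e$ satisfies $e\cdot F\ge3\beta$ on one of them.

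Also, $F$ vanishes at a maximizer of $p\,r_P$. Let $A_0$ be a ball around that point on which $|F|\le\beta$, and set $\pi_0=P(A_0)^m>0$.

Write $\xi_t=\sigma_t\zeta_t$, and let $\Omega_t$ be the sum of $1+|x|^2$ over the candidates at step $t$. For a small constant $\lambda$, call step $t\ge2$ **dominated** if
$$\mathrm{KSD}_P(\mu_{t-1})+\Omega_t/M_{t-1}\le\lambda|\xi_t|\quad\text{and}\quad|\xi_t|\le\lambda .$$

Consider a dominated swap step. Let $\mu$ be the empirical law of $\tilde D_t$, and let $n=|\tilde D_t|>M_t$. The exact mean feature $\bar u=\int\Phi(x,s_P(x))\,d\mu$ satisfies $\|\bar u\|\le C\lambda|\xi_t|\le C\lambda^2$. The algorithm uses the features $\hat\phi(x)=\Phi(x,s_P(x)+\xi_t)$, whose mean is $\hat u=\bar u+\xi_tr_\mu$. Deleting $x$ reduces $\|n\hat u\|^2$ by $nS(x)$, where
$$S(x)=2\langle\hat u,\hat\phi(x)\rangle-\|\hat\phi(x)\|^2/n .$$

By the cited theorem, for small $\lambda$ the law $\mu$ gives positive mass to every $A_j$. Moreover, $r_\mu$ and $\nabla r_\mu$ are uniformly close to $r_P$ and $\nabla r_P$ on these balls. Let $e=\xi_t/|\xi_t|$. Since $1/n\le\lambda|\xi_t|$, on $A_0\cup\dots\cup A_J$ we have
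$$\frac{S(x)}{2|\xi_t|}=e\cdot\big(r_\mu s_P+\nabla r_\mu\big)(x)+O(\lambda).$$
For small $\lambda$, this is within $\beta/2$ of $e\cdot F(x)$. Thus some dictionary point has $S\ge5\beta|\xi_t|$, whereas $S\le3\beta|\xi_t|$ on $A_0$. The best deletion lies outside $A_0$.

This deletion strictly lowers the reported KSD if $nS>(2n-1)\|\hat u\|^2$. That holds for small $\lambda$, because $\|\hat u\|^2\le C|\xi_t|^2\le C\lambda|\xi_t|$. So it is performed under every budget. Fix such a $\lambda$.

Every dominated swap step therefore deletes a point outside $A_0$. By the strong law, at most $(1-\pi_0)t+o(t)$ such points are appended in the first $t$ steps. There are $M_t=o(t)$ growth steps. Hence the steps that are not dominated have lower density at least $\pi_0$.

Choose $\rho>0$ with $\Pr(|\zeta_1|<\rho)\le\pi_0/4$, and choose $\sigma_*$ with $\Pr(\sigma_*|\zeta_1|>\lambda)\le\pi_0/4$. A step that is not dominated satisfies at least one of
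$$|\zeta_t|<\rho,\qquad\sigma_*|\zeta_t|>\lambda,\qquad\Omega_t>\tfrac12\lambda\rho\,\sigma_tM_{t-1},\qquad\mathrm{KSD}_P(\mu_{t-1})>\tfrac12\lambda\rho\,\sigma_t .$$
Almost surely, each of the first two conditions has density at most $\pi_0/4$. The third has density zero, since $\sigma_tM_{t-1}\to\infty$. The fourth therefore has lower density at least $\pi_0/2$. Taking $c=\frac12\min\{\pi_0,\lambda\rho\}$ completes the proof. ∎
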